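# Multi-Set Matrix Scaling in a Number of Iterations Independent of the Data and of the Number of Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability layers rescale an $m\times n$ score matrix so that it meets $k$ sets of marginals. Wang et al. (2023) state that their multi-set Sinkhorn algorithm reaches KL error $\delta$ on one set in $O(k\log(\Delta/\alpha)/\delta)$ steps, where $\log(1/\alpha)$ grows like the inverse temperature. We compute an exact scaling with KL error $\delta$ on all $k$ sets in $O((km)^3\log^3(km/\delta))$ sweeps deterministically, or $O((km)^2\log^3(km/\delta))$ expected sweeps with randomization. Neither bound depends on the scores, the marginals, the temperature or $n$. The total number of real operations is nearly linear in $n$, and linear in the randomized case. We also show that a change of algorithm is necessary: the original iteration fails to converge on a feasible $2\times2$ instance.

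## 1 Introduction

A neural network that makes decisions must often turn unconstrained scores into an output that obeys linear constraints. LinSATNet (Wang et al., 2023) writes each packing, covering or equality constraint as a set of marginals, and cycles Sinkhorn normalizations through the $k$ sets. Its Theorem 3.2 asserts that KL error $\delta$ is reached within
$$O\big(k\log(\Delta/\alpha)/\delta\big)\tag{1}$$
steps. Here $\alpha$ is the ratio of the smallest positive score to the largest, and $\Delta$ is the largest number of positive scores in a column.

This bound is polynomial in $1/\delta$, and it controls only the set visited at the current step. It also diverges as the temperature $\tau$ tends to zero, because the scores are $\exp(\mathbf W/\tau)$. Low temperatures are precisely the ones that give nearly discrete outputs.

The strength of (1) is that the number $n$ of columns, which is essentially the number of network outputs, does not appear. Known strongly polynomial algorithms for one set remove $\alpha$, but need polynomially many iterations in $n$. We remove both parameters, for any number of sets (Table 1).

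**Table 1.** Iteration bounds for computing a scaling. Our iterations are sweeps, each costing as much as $k$ single-set steps.

| Paper | Sets controlled | Iterations | Free of $n$? | Free of data? |
|---|---|---|---|---|
| Chakrabarty & Khanna (2021) | $k=1$ | $O(\log(\Delta/\alpha)/\delta)$ | Yes | No |
| Dadush & Ramachandran (2024) | $k=1$ | $O(n^3\log(n/\delta))$ | No | Yes |
| Wang et al. (2023), as stated | one of $k$ | $O(k\log(\Delta/\alpha)/\delta)$ | Yes | No |
| This paper, deterministic | all $k$ | $O((km)^3\log^3(km/\delta))$ | Yes | Yes |
| This paper, randomized | all $k$ | $O((km)^2\log^3(km/\delta))$ | Yes | Yes |

**We make three contributions.**

1) We prove the last two rows of Table 1, with total work nearly linear in $n$ (Theorem 3.2). The dependence on $\delta$ improves exponentially over (1), and the dependence on $\alpha$ disappears. The price is a higher polynomial in $km$.

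2) We show that (1) is false for the published algorithm, and identify the faulty step in its proof (Section 4). Classical damping recovers (1) but keeps its limitations.

3) We obtain a forward pass for $k$ positive linear constraints whose cost is bounded uniformly in the temperature and the coefficients (Section 5).

## 2 Related Work

**Sinkhorn's Algorithm and Iterative Scaling.** The single-set bounds behind (1) are due to Altschuler et al. (2017) and Chakrabarty & Khanna (2021). He (2026) shows that Sinkhorn's algorithm escapes the dependence on extreme entries under a density condition, and does not escape it in general. General linear constraints go back to Darroch & Ratcliff (1972); see Peyré (2026) for recent rates. Zeng et al. (2024) build a satisfiability layer from accelerated gradient descent. Diakonikolas & Kornowski (2026) obtain width-independent $1/\epsilon$ rates for packing and covering programs, where the output need not be a scaling of given scores.

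**High-Accuracy Solvers.** Cutting-plane and interior-point methods for entropy maximization already depend only logarithmically on the accuracy (Straszak & Vishnoi, 2019; Bürgisser et al., 2020). Their bounds involve the number of terms and numerical parameters such as $\log\log(1/\alpha)$. For moderate data they can be smaller than ours, but they are unbounded when only $k,m,\delta$ are fixed.

**Data-Independent Solvers.** The closest results are the strongly polynomial single-set algorithms of Linial et al. (2000) and Dadush & Ramachandran (2024). A recent preprint (arXiv:2612.15390) announces a strongly polynomial algorithm for linear programming, which we do not use. Our objective is nonlinear, and both the dimension and the codimension of our feasible polytope grow with $n$. We know of no earlier high-accuracy iteration bound for multi-set scaling that is free of both $n$ and the data.

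**Sources of the Techniques.** Discarding constraints after an approximate solve follows Tardos (1986), and crossing many scales by least squares follows Vavasis & Ye (1996). Pruning to obtain linear time is in the spirit of Megiddo (1984) and Clarkson (1995). Our invariant is of the type introduced by Ekeland (1974), and our determinant potential resembles the volume argument of Dunagan & Vempala (2004). Appendix C combines the median trick with fractional packing of spanning sets, as in Hardt & Moitra (2013). It also adapts a volume-sampling estimate of Avron & Boutsidis (2013).

## 3 Methodology

Section 3.1 states the problem. Section 3.2 reduces it to finding a small gradient of a function whose curvature lies near hyperplanes. Section 3.3 gives the algorithm, and Section 3.4 its convergence rate.

### 3.1 Preliminaries: Multi-Set Marginals and Scalings

The input is a score matrix $\mathbf S\in\mathbb R_{\ge0}^{m\times n}$ with $m\ge2$ and no zero column, together with marginals $\mathbf u_\eta\in\mathbb R^n_{\ge0}$ and $\mathbf v_\eta\in\mathbb R^m_{\ge0}$ of common sum $h_\eta>0$, for $\eta=1,\dots,k$. Call a matrix *admissible* if it is column-stochastic and vanishes wherever $\mathbf S$ does. We assume that
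$$\text{some admissible }\mathbf Z\text{ satisfies }\mathbf Z\mathbf u_\eta=\mathbf v_\eta\text{ for all }\eta.\tag{2}$$
This is the assumption of Wang et al., with the necessary support condition made explicit. For admissible $\mathbf\Gamma$, define the probability vectors
$$\pi_\eta=\mathbf u_\eta/h_\eta,\qquad p_\eta=\mathbf v_\eta/h_\eta,\qquad q_\eta(\mathbf\Gamma)=\mathbf\Gamma\pi_\eta .$$

The output must remain tied to $\mathbf S$, since otherwise one could remove $\alpha$ by ignoring the scores. Fix any column weights $\omega_j>0$. A *scaling* of $\mathbf S$ is a column-stochastic matrix of the form
$$\Gamma_{ij}=c_j\,s_{ij}\exp\Big(\sum_\eta x_{\eta i}\,u_{\eta j}/\omega_j\Big),\qquad c_j>0,\ x_{\eta i}\in\mathbb R.\tag{3}$$
For $k=1$ and $\omega=\mathbf u_1>0$, these are the usual diagonal scalings.

Every scaling $\mathbf\Gamma$ is the unique minimizer of
$$\mathcal E(\mathbf X)=\sum_j\omega_j\sum_iX_{ij}\log(X_{ij}/s_{ij})\tag{4}$$
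among admissible $\mathbf X$ with $\mathbf X\mathbf u_\eta=\mathbf\Gamma\mathbf u_\eta$ for all $\eta$. Indeed, for such $\mathbf X$, (3) gives $\mathcal E(\mathbf X)-\mathcal E(\mathbf\Gamma)=\sum_j\omega_jD_{\rm KL}(\mathbf X_{\cdot j}\|\mathbf\Gamma_{\cdot j})$. With $\omega_j=1$ and $\mathbf S=\exp(\mathbf W/\tau)$, the function $\tau\mathcal E$ is the regularized objective of LinSATNet.

A *sweep* forms one matrix (3) and its $k$ marginals, in $O(kmn)$ operations. We count exact real arithmetic, comparisons, square roots, $\exp$ and $\log$ as unit operations. Unmarked norms are Euclidean.

### 3.2 From Marginals to Walls

A *wall* $e$ in $\mathbb R^d$ consists of an affine function $\varphi_e$ with unit gradient $g_e$, a width $\ell_e>0$ and a weight $\mu_e>0$. Its distance from $x$ is
$$r_e(x)=|\varphi_e(x)|+\ell_e,$$
which is 1-Lipschitz in $x$.

A $C^2$ function $f:\mathbb R^d\to\mathbb R$ is *walled* if it is bounded below, $\|\nabla f\|\le1$, and there is a finite set of walls with $\sum_e\mu_e\le1$ such that
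$$\nabla^2f(x)=\sum_e\beta_e(x)\,g_eg_e^\top,\qquad 0\le\beta_e(x)\le\frac{\mu_e}{2\ell_e}\exp\Big(-\frac{|\varphi_e(x)|}{\ell_e}\Big).\tag{5}$$
In particular, $f$ is convex.

**Lemma 3.1 (Reduction).** *Let $d=km$, $N=nm^2$ and $0<\delta\le1$, and assume (2). In $O(Nd)$ operations one can construct a walled function $f$ on $\mathbb R^d$ with at most $N$ walls, a number $R_0>f(0)-\inf f$, and a family of scalings $\mathbf\Gamma(\theta)$. One sweep evaluates $f$ and $\nabla f$. Moreover,*
$$\|\nabla f(\theta)\|\le\frac{\delta}{4m^2d}\quad\Longrightarrow\quad q_\eta(\mathbf\Gamma(\theta))\ge(1-\delta/2)\,p_\eta\ \text{ entrywise, for all }\eta .$$

The proof is in Appendix A. Each wall marks where two entries of one column are equal.

### 3.3 The Freeze-and-Zoom Algorithm

Given a walled $f$ and $0<\epsilon\le1$, we seek $\theta$ with $\|\nabla f(\theta)\|\le\epsilon$. Put
$$\kappa=\big(\epsilon/(10^3d^3)\big)^2 .$$
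The algorithm keeps a point $\theta$, a linear subspace $L$, a scale $R>0$ and a tolerance $\gamma\ge0$ such that
$$f(x)\ge f(\theta)-\gamma\|x-\theta\|-R\qquad\text{for all }x\in\theta+L.\tag{6}$$

Shrinking $R$ by a fixed factor in each round would take a number of rounds that depends on the data. We instead jump to a scale at which a substantial share of the nearby walls becomes distant.

**Active Walls.** Let $\bar g_e$ be the orthogonal projection of $g_e$ onto $L$. Define
$$T=\{e:r_e(\theta)<R/\kappa^4\},\qquad M=\sum_{e\in T}\mu_e\,\bar g_e\bar g_e^\top ,$$
and regard $M$ as an operator on $L$. Note that $M\preceq I$. When $M\succ\kappa^2I$, the *leverage* of $e\in T$ is $\lambda_e=\mu_e\bar g_e^\top M^{-1}\bar g_e$. The leverages sum to $\dim L$.

**Centers.** For $0<c\le1$, let
$$Q_c(x)=\max\Big\{t:\sum_{e\in T,\ r_e(x)\ge t}\lambda_e\ge c\Big\}.$$
This is one of the numbers $r_e(x)$, and the active walls with $r_e(x)>Q_c(x)$ have total leverage less than $c$. A point $z\in\theta+L$ is a *$c$-center* if
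$$\|x-z\|\le\kappa^{-2}Q_c(x)\qquad\text{for all }x\in\theta+L.\tag{7}$$
Thus any point that is close to most active walls is close to $z$.

**Minimizing over a Ball.** We use the following result of Vaidya (1996); see also Bubeck (2015, §2.3). Given value and gradient access to a convex function on a ball in $\mathbb R^r$, and $0<\zeta\le1/2$, one can deterministically find a point of the ball whose value exceeds the minimum by at most $\zeta(\max-\min)$. This takes $O(r\log(r/\zeta))$ evaluations and $O(r^4\log(r/\zeta))$ other operations.

Write $B(z,\rho)=\{x\in z+L:\|x-z\|\le\rho\}$. Taking $\zeta=\kappa^{11}/2$ gives a routine $\mathrm{Ball}(z,\rho)$ that minimizes $f$ on $B(z,\rho)$ to additive error $\kappa^{11}\rho$. Its cost does not depend on $\rho$.

---

**Algorithm 1: Freeze and Zoom**

Start with $\theta=0$, $L=\mathbb R^d$, $R=R_0$, $\gamma=0$. While $L\ne\{0\}$, form $T$ and $M$ and perform one of the following steps. Then return $\theta$.

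**Freeze.** If some unit $\xi\in L$ has $\xi^\top M\xi\le\kappa^2$, replace $L$ by $L\cap\xi^\perp$.

**Zoom.** Otherwise compute $z\in\theta+L$ by Lemma 3.3 below, and choose $\rho$ and $y$ as follows.

- (a) If $\|z-\theta\|>2R/\kappa$, put $\rho=R/\kappa$ and $y=\mathrm{Ball}(\theta,\rho)$.
- (b) Otherwise define, for $0\le i\le\lceil1/\kappa\rceil$,
$$t_i=\inf\Big\{t:\sum_{e:\,r_e(z)\le t}\mu_e>i\kappa\Big\},\qquad\rho_i=\min\{t_i/\kappa,\ 5R/\kappa^2\},$$
where the sum ranges over all walls and $\inf\emptyset=\infty$. Index $i$ *passes* if
$$f(z)-f(\mathrm{Ball}(z,\rho_i))\le(\gamma+4\kappa)\rho_i .$$
If $0$ passes, take $i=0$. If not, find by bisection an index $i$ that passes while $i-1$ fails. Put $\rho=\rho_i$ and $y=\mathrm{Ball}(z,\rho)$.

End the zoom by setting $(\theta,R,\gamma)\leftarrow(y,\ \kappa^{11}\rho,\ \gamma+5\kappa)$.

---

An attempted Cholesky factorization of $M-\kappa^2I$ either succeeds or supplies $\xi$. In (b), the last index always passes (Appendix B). Bisection keeps a failing lower index and a passing upper index, so it needs no monotonicity. Each probed $t_i$ is found by weighted selection in $O(N)$ operations.

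### 3.4 Convergence Rate

**Theorem 3.2 (Data-independent rate for KL divergence).** *Assume (2), fix weights $\omega_j>0$, and let $0<\delta\le1$. Put $d=km$, $N=nm^2$ and $\Lambda=\log(km/\delta)$. One can compute a scaling $\mathbf\Gamma$ of $\mathbf S$ such that, for every $\eta$,*
$$\mathbf\Gamma\mathbf u_\eta\ge(1-\delta/2)\mathbf v_\eta\ \text{ entrywise},\qquad D_{\rm KL}\big(p_\eta\,\|\,q_\eta(\mathbf\Gamma)\big)\le\delta .$$
*The column marginals hold exactly. The computation takes*

1. *$O(d^3\Lambda^3)$ sweeps and $O((N\log N+d)\,d^5\Lambda^3)$ operations in total, deterministically; or*
2. *$O(d^2\Lambda^3)$ sweeps and $O((N+d^2)\,d^3\Lambda^3)$ operations in total, in expectation, with an output that is always correct.*

*All implied constants are absolute.*

*Proof.* We use three lemmas, proved in Appendices B and C.

**Lemma 3.3 (Centers).** *Suppose $M\succ\kappa^2I$. A $\frac1{16d}$-center can be computed deterministically in $O(Nd^3\log N)$ operations. In $O(Nd^2)$ operations one can sample a point of $\theta+L$ that is a $\frac14$-center with probability at least $\frac12$.*

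**Lemma 3.4 (Zoom).** *Suppose (6) holds with $\gamma\le1$. For any $z\in\theta+L$, a zoom preserves (6), moves $\theta$ by at most $6R/\kappa^2$, at least halves $R$, and adds no wall to $T$. If $z$ is a $c$-center, the walls removed from $T$ have total leverage at least $c$.*

**Lemma 3.5 (Freeze).** *Suppose (6) holds and $\xi$ is frozen. Then $|\langle\nabla f(x),\xi\rangle|\le\gamma+5\kappa$ whenever $\|x-\theta\|\le12R/\kappa^2$.*

Run Algorithm 1 on the function of Lemma 3.1 with $\epsilon=\delta/(4m^2d)$. Then $\log(1/\kappa)=O(\Lambda)$, and (6) holds initially. Set $J=96d^2\log(1/\kappa)+1$. Since $\kappa\log(1/\kappa)\le\sqrt\kappa$,
$$5\sqrt d\,\kappa\,(J+1)\le485\,d^{5/2}\sqrt\kappa\le\epsilon.\tag{8}$$
So $\gamma\le1$, and the lemmas apply, as long as at most $J$ zooms have been made.

*Number of zooms.* Consider the potential
$$\Phi=\log\det\nolimits_L(I+M/\kappa^2),\qquad 0\le\Phi\le3d\log(1/\kappa).$$
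A freeze preserves (6) and compresses $M$ to a subspace. By eigenvalue interlacing it does not increase $\Phi$.

A zoom replaces $M$ by $M-M'$, where $M'\succeq0$ is the contribution of the removed walls. By concavity of $\log\det$ and $\kappa^2I+M\preceq2M$, the potential falls by at least
$$\operatorname{tr}\big((\kappa^2I+M)^{-1}M'\big)\ge\tfrac12\operatorname{tr}(M^{-1}M').$$
The right side is half the removed leverage. Hence at most $6d\log(1/\kappa)/c$ zooms use a $c$-center.

With deterministic centers there are therefore at most $96d^2\log(1/\kappa)<J$ zooms.

With random centers, abort and restart any run that reaches $\lceil96d\log(1/\kappa)\rceil\le J$ zooms. At most $24d\log(1/\kappa)$ zooms of a run use a $\frac14$-center, and each zoom does so with conditional probability at least $\frac12$. A run thus has at most $48d\log(1/\kappa)$ zooms in expectation. By Markov's inequality it is aborted with probability at most $\frac12$.

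*Accuracy.* A completed run freezes $d$ orthonormal directions. By Lemma 3.4, the total movement after a freeze at scale $R$ is at most $12R/\kappa^2$. Lemma 3.5 then bounds each of the $d$ components of the final gradient by $5\kappa(J+1)$. By (8), its norm is at most $\epsilon$. Lemma 3.1 gives $q_\eta\ge(1-\delta/2)p_\eta$, and so
$$D_{\rm KL}(p_\eta\|q_\eta)\le-\log(1-\delta/2)\le\delta .$$

*Cost.* Forming $T$ and $M$ and testing for a freeze cost $O(Nd^2+d^3)$ operations per round. A zoom needs one center, $O(\Lambda)$ selections and $O(\Lambda)$ calls to $\mathrm{Ball}$. These calls use $O(d\Lambda^2)$ sweeps and $O(d^4\Lambda^2)$ other operations in all. A sweep costs $O(nd)$. Multiplying by $O(d^2\Lambda)$ zooms, or by $O(d\Lambda)$ expected zooms, gives the stated bounds. ∎

**Corollary 3.6 (Rate for $L_1$ error).** *Let $\hat h=\max_\eta h_\eta$ and $0<\varepsilon\le\hat h$. A scaling with $\|\mathbf\Gamma\mathbf u_\eta-\mathbf v_\eta\|_1\le\varepsilon$ for every $\eta$ can be computed within the bounds of Theorem 3.2, with $\Lambda=\log(km\hat h/\varepsilon)$.*

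*Proof.* Both $p_\eta$ and $q_\eta$ are probability vectors, so $\|p_\eta-q_\eta\|_1=2\sum_i(p_{\eta i}-q_{\eta i})_+\le\delta$. Take $\delta=\varepsilon/\hat h$. ∎

The corresponding bound stated by Wang et al. is $O(\hat h^2k\log(\Delta/\alpha)/\varepsilon^2)$.

## 4 Case Study I: Failure of the Original Iteration

### 4.1 Problem Background

Algorithm 2 of Wang et al. starts from the column normalization of $\mathbf S$ and visits the sets cyclically. At set $\eta$ it multiplies row $i$ by $p_{\eta i}/q_{\eta i}(\mathbf\Gamma)$, and then normalizes the columns. Their theorem concerns two KL errors for the current set: the row error before the step, and the column error between its two halves.

### 4.2 A Counterexample

**Proposition 4.1.** *Let*
$$\mathbf S=\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad\mathbf u_1=(2,1),\quad\mathbf v_1=(\tfrac53,\tfrac43),\quad\mathbf u_2=(1,2),\quad\mathbf v_2=(\tfrac43,\tfrac53).$$
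*This instance satisfies (2), but both KL errors exceed $10^{-3}$ at every step.*

*Proof.* The matrix $\mathbf Z=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$ is feasible. Every column-normalized iterate is a diagonal scaling of $\mathbf S$, so its first row is
$$(x_1,x_2)=\Big(\frac t{2+t},\ \frac{2t}{1+2t}\Big)$$
for some $t>0$, with $t=1$ initially.

Let $p,q$ be the first coordinates of $p_\eta,q_\eta$. A step multiplies $t$ by $\frac{p(1-q)}{q(1-p)}$. For sets 1 and 2 respectively, this gives
$$t\mapsto\frac{5(2+3t)}{8(1+t)}\in\Big(\frac54,\frac{15}8\Big),\qquad t\mapsto\frac{8(1+t)}{5(3+2t)}\in\Big(\frac8{15},\frac45\Big).$$
Set 1 is therefore always visited with $t\in[\frac12,1]$, where $q\le\frac49$ and $p=\frac59$. Set 2 is always visited with $t\in[1,2]$, where $q\ge\frac59$ and $p=\frac49$. Thus $|p-q|\ge\frac19$, and Pinsker's inequality bounds the row error below by $2/81$.

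On $[\frac12,2]$ we have $x_2-x_1=3t/(2+5t+2t^2)\ge\frac3{10}$. The column sums $c_1,c_2$ after the row update therefore satisfy
$$|c_2-c_1|=(x_2-x_1)\frac{|p-q|}{q(1-q)}\ge\frac2{15}.$$
Since $\pi_{\eta1}c_1+\pi_{\eta2}c_2=1$, we get $|\pi_{\eta1}c_1-\pi_{\eta1}|=\frac29|c_2-c_1|\ge\frac4{135}$. The column error is at least $2(4/135)^2>10^{-3}$. ∎

The faulty step is the second identity in Lemma 3.4 of Wang et al. Its two divergences carry the column weights of different sets, so the claimed cancellation does not occur.

### 4.3 What Damping Recovers

Suppose the targets are positive, and take $\omega_j=\max_\eta\pi_{\eta j}$, omitting columns where this vanishes. Multiply $\Gamma_{ij}$ by $(p_{\eta i}/q_{\eta i})^{\pi_{\eta j}/\omega_j}$ before normalizing the columns. This is a block form of generalized iterative scaling (Darroch & Ratcliff, 1972; Byrne, 1996), and we claim no novelty for it.

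Each such step lowers $\sum_j\omega_jD_{\rm KL}(\mathbf Z_{\cdot j}\|\mathbf\Gamma_{\cdot j})$ by
$$D_{\rm KL}(p_\eta\|q_\eta)-\sum_j\omega_j\log\sum_i\Gamma_{ij}\Big(\frac{p_{\eta i}}{q_{\eta i}}\Big)^{\pi_{\eta j}/\omega_j}.$$
By Jensen's inequality, applied twice, the subtracted sum is at most $\sum_j\pi_{\eta j}\log\sum_i\Gamma_{ij}p_{\eta i}/q_{\eta i}\le0$. The potential starts at most at $k\log(\Delta/\alpha)$, so (1) holds for the damped iteration. Its iterates have the form (3), so Theorem 3.2 concerns the same class of outputs.

## 5 Case Study II: Positive Linear Constraints at Any Temperature

Consider $k$ constraints on $\mathbf x\in[0,1]^l$. Each has the form $\langle\mathbf a,\mathbf x\rangle\le b$, $\langle\mathbf a,\mathbf x\rangle\ge b$ or $\langle\mathbf a,\mathbf x\rangle=b$, with $\mathbf a\ge0$, $\mathbf a\ne0$ and $b\ge0$. Let $H$ denote binary entropy.

**Corollary 5.1.** *Suppose the constraints are feasible. For any scores $\mathbf y\in\mathbb R^l$, any $\tau>0$ and $0<\delta\le1$, one can compute $\mathbf x\in(0,1)^l$ that violates each constraint by at most $\delta\|\mathbf a\|_1$. It exactly maximizes $\langle\mathbf y,\mathbf x\rangle+\tau\sum_jH(x_j)$ among points of $[0,1]^l$ with the same $k$ left-hand sides. The expected cost is $O(k^2\log^3(2k/\delta))$ sweeps and $O((l+k^2)k^3\log^3(2k/\delta))$ operations.*

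*Proof.* We use the two-row encoding of Wang et al., slightly simplified for covering constraints. Column $j\le l$ has scores $(e^{y_j/\tau},1)$. Each constraint also gets a private dummy column with scores $(1,1)$.

For a given constraint put $A=\|\mathbf a\|_1$. We may assume $b\le A$. Its vector $\mathbf u$ equals $\mathbf a$ on the first $l$ columns and vanishes on the other constraints' dummy columns. The weight of its own dummy column and the target $v_1$ are
$$(b,\ b)\ \text{ for packing},\qquad(A-b,\ A)\ \text{ for covering},\qquad(0,\ b)\ \text{ for equality}.$$
Set $v_2=h-v_1$, where $h\le2A$ is the sum of $\mathbf u$.

In each case, the constraint holds exactly when some dummy value in $[0,1]$ attains $v_1$. Hence (2) holds. Apply Theorem 3.2 with $\omega_j=1$, and read $\mathbf x$ from the first row. The error in $v_1$ is at most $\delta h/2\le\delta A$. Optimality follows from (4) with the dummy columns held fixed. ∎

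## 6 Conclusion and Outlook

Multi-set scaling admits an iteration bound that depends only on $km$ and $\log(1/\delta)$, with work nearly linear in the number of columns. The result counts real operations and makes no claim about bit complexity or practical speed. The output is exactly optimal for nearby marginals; we do not bound its distance from the optimizer for the prescribed ones. Natural next steps are to lower the exponent of $km$ and to analyze the backward pass.

## Appendix A: Proof of Lemma 3.1

All pairs $(i,j)$ below range over the support of $\mathbf S$.

*Construction.* Let $w_{\eta i}=\sum_{j:s_{ij}>0}\pi_{\eta j}$. Let $\mathbf Y$ be the admissible matrix whose columns are uniform on the supports of the columns of $\mathbf S$. Then $q_{\eta i}(\mathbf Y)\ge w_{\eta i}/m$. Define perturbed targets
$$p'_\eta=(1-\delta/2)\,p_\eta+(\delta/2)\,q_\eta(\mathbf Y).$$
They are attained by the admissible matrix $\mathbf Z'=(1-\delta/2)\mathbf Z+(\delta/2)\mathbf Y$.

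Index $\mathbb R^d$ by pairs $(\eta,i)$, and read $0/0$ as $0$. Let $a_{ij}\in\mathbb R^d$ have entry $\pi_{\eta j}/w_{\eta i}$ at $(\eta,i)$ for each $\eta$, and zeros elsewhere. Let $b_{\eta i}=p'_{\eta i}/w_{\eta i}$. Then
$$\sum_{i,j}\|a_{ij}\|_1\le d,\qquad b=\sum_{i,j}z'_{ij}a_{ij}.$$
Define
$$F(\theta)=\sum_j\omega_j\log\sum_is_{ij}e^{\langle a_{ij},\theta\rangle/\omega_j}-\langle b,\theta\rangle,\qquad f=\frac F{2md}.$$
Let $\mathbf\Gamma(\theta)$ be the column normalization of $(s_{ij}e^{\langle a_{ij},\theta\rangle/\omega_j})$. It has the form (3).

*Gradient.* Coordinate $(\eta,i)$ of $\nabla F(\theta)$ is $(q_{\eta i}(\mathbf\Gamma(\theta))-p'_{\eta i})/w_{\eta i}\in[-1,1]$. So $\|\nabla f\|\le1$, and one sweep evaluates $f$ and $\nabla f$. If $\|\nabla f(\theta)\|\le\delta/(4m^2d)$, then
$$q_{\eta i}\ge p'_{\eta i}-\frac{\delta w_{\eta i}}{2m}\ge(1-\delta/2)\,p_{\eta i}.$$
When $w_{\eta i}=0$, all these quantities vanish by (2).

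*Lower bound.* Let $s_{\min}$ and $s_{\max}$ be the extreme positive scores. For any real numbers $t_i$,
$$\log\sum_is_{ij}e^{t_i}\ge\log s_{\min}+\sum_iz'_{ij}t_i .$$
Hence $F\ge(\sum_j\omega_j)\log s_{\min}$ everywhere, while $F(0)\le(\sum_j\omega_j)\log(\Delta s_{\max})$. We may take $R_0=1+(\sum_j\omega_j)\log(\Delta/\alpha)$.

*Walls.* The Hessian is a sum of covariance matrices:
$$\nabla^2F=\sum_j\frac1{\omega_j}\sum_{i<i'}\Gamma_{ij}\Gamma_{i'j}\,(a_{ij}-a_{i'j})(a_{ij}-a_{i'j})^\top .$$
For each $e=(j,i,i')$ with $i<i'$ and $D_e=\|a_{ij}-a_{i'j}\|>0$, set
$$g_e=\frac{a_{ij}-a_{i'j}}{D_e},\quad\ell_e=\frac{\omega_j}{D_e},\quad\mu_e=\frac{D_e}{md},\quad\varphi_e(\theta)=\langle g_e,\theta\rangle+\ell_e\log\frac{s_{ij}}{s_{i'j}}.$$
We have $\sum_eD_e\le m\sum_{i,j}\|a_{ij}\|\le md$, so $\sum_e\mu_e\le1$. The coefficient of $g_eg_e^\top$ in $\nabla^2f$ is $\mu_e\Gamma_{ij}\Gamma_{i'j}/(2\ell_e)$.

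Finally, $\Gamma_{ij}/\Gamma_{i'j}=e^{\varphi_e/\ell_e}$ and both entries are at most 1. Therefore $\Gamma_{ij}\Gamma_{i'j}\le e^{-|\varphi_e|/\ell_e}$, which proves (5). ∎

## Appendix B: Proofs of Lemmas 3.4 and 3.5

### B.1 Two Estimates for Walled Functions

Define the average slope
$$\sigma_z(\rho)=\Big(f(z)-\min_{B(z,\rho)}f\Big)\Big/\rho\ \ge0 .$$
The product $\rho\,\sigma_z(\rho)$ is nondecreasing in $\rho$.

**Lemma B.1.** *For all $x,h,z\in\mathbb R^d$, unit vectors $\xi$, and $0<\rho'\le\rho''$,*
$$|\langle\nabla f(x+h)-\nabla f(x),\xi\rangle|\le\sum_e\mu_e|\langle g_e,\xi\rangle|\min\Big\{1,\frac{2\|h\|}{r_e(x)}\Big\},\tag{9}$$
$$\sigma_z(\rho')-\sigma_z(\rho'')\le\sum_e\mu_e\min\Big\{1,\ \frac{r_e(z)}{\rho'},\ \frac{2\rho''}{r_e(z)}\Big\}.\tag{10}$$

*Proof.* The probability density $\psi_e(s)=e^{-|s|/\ell_e}/(2\ell_e)$ has first absolute moment $\ell_e$, and satisfies $\psi_e(s)\le1/(2(\ell_e+|s|))$.

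An interval of length at most $a$ with endpoint $\varphi_e(x)$ has $\psi_e$-mass at most $\min\{1,2a/r_e(x)\}$. This is trivial if $a>r_e(x)/2$. Otherwise the density on the interval is at most $1/r_e(x)$. Integrating (5) along the segment from $x$ to $x+h$ now gives (9).

For (10), let $z+\rho'h$ minimize $f$ on $B(z,\rho')$, so that $h\in L$ and $\|h\|\le1$. Put $\chi(t)=f(z+th)$. By Taylor's formula,
$$\begin{aligned}\sigma_z(\rho')-\sigma_z(\rho'')&\le\frac{\chi(\rho'')-\chi(0)}{\rho''}-\frac{\chi(\rho')-\chi(0)}{\rho'}\\&=\int_0^{\rho''}\chi''(t)\Big[\Big(1-\frac t{\rho''}\Big)-\Big(1-\frac t{\rho'}\Big)_+\Big]dt\le\int_0^{\rho''}\chi''(t)\min\Big\{1,\frac t{\rho'}\Big\}dt .\end{aligned}$$
With $b_e=\langle g_e,h\rangle\in[-1,1]$, wall $e$ contributes at most
$$\mu_e\int_0^{\rho''}\psi_e(\varphi_e(z)+b_et)\,b_e^2\min\{1,t/\rho'\}\,dt .$$
Replacing the minimum by 1 bounds this by $\mu_e\min\{1,2\rho''/r_e(z)\}$. Replacing it by $t/\rho'$ bounds it by
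$$\frac{\mu_e}{\rho'}\int_{\mathbb R}\psi_e(s)\,|s-\varphi_e(z)|\,ds\le\frac{\mu_er_e(z)}{\rho'}.$$
This proves (10). ∎

### B.2 Proof of Lemma 3.4

Write $R'=\kappa^{11}\rho$, and recall that $\kappa\le10^{-6}$. Let $o$ be the center of the ball that produced $y$. Thus $o=\theta$ in case (a) and $o=z$ in case (b).

*Step 1: the search is well defined, and $\sigma_o(\rho)\le\gamma+5\kappa$.* In case (a), (6) gives $\sigma_\theta(R/\kappa)\le\gamma+\kappa$.

In case (b), the last index has $t_i=\infty$, so its radius is $\rho^*=5R/\kappa^2$. For $x\in B(z,\rho^*)$, the Lipschitz bound and (6) give
$$f(z)-f(x)\le\|z-\theta\|+\gamma(\rho^*+\|z-\theta\|)+R\le\gamma\rho^*+5R/\kappa=(\gamma+\kappa)\rho^*.$$
So every index with radius $\rho^*$ passes. Any passing index satisfies $\sigma_z(\rho_i)\le\gamma+4\kappa+\kappa^{11}\le\gamma+5\kappa$.

*Step 2: (6) is preserved.* On $B(o,\rho)$ we have $f\ge f(y)-R'$. For $x\in\theta+L$ outside this ball, let $x'$ be the point where the segment $[o,x]$ leaves it. By convexity,
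$$f(x)\ge f(x')-\frac{f(o)-f(x')}\rho\big(\|x-o\|-\rho\big)\ge f(y)-R'-(\gamma+5\kappa)\|x-y\|.$$
Here we used Step 1 and $\|x-o\|-\rho\le\|x-y\|$.

*Step 3: locality.* In both cases $\rho\le5R/\kappa^2$ and $\|o-\theta\|\le2R/\kappa$. Hence $\|y-\theta\|\le6R/\kappa^2$ and $R'\le5\kappa^9R\le R/2$. For $e\notin T$,
$$r_e(y)\ge R/\kappa^4-6R/\kappa^2\ge R'/\kappa^4,$$
so $e$ stays inactive.

*Step 4: the radius is not too large.* Let $t_0=\min_er_e(z)$, which agrees with the definition in (b). We claim that
$$t_0+\|y-z\|\ge\kappa^4\rho.\tag{11}$$
In case (a), $\|y-z\|\ge\rho$. In case (b) with $i=0$, we have $t_0\ge\kappa\rho$.

In the remaining case, index $i-1$ fails. Then $\sigma_z(\rho_{i-1})>4\kappa$, and Step 1 shows that $\rho_{i-1}=t_{i-1}/\kappa$. We show that
$$\rho\,\sigma_z(\rho)\ge\kappa^3\rho.\tag{12}$$
If $\rho_{i-1}\ge\kappa^2\rho$, this follows from $\rho\,\sigma_z(\rho)\ge\rho_{i-1}\sigma_z(\rho_{i-1})$. Otherwise apply (10) with $\rho'=\rho_{i-1}$ and $\rho''=\kappa^2\rho\le\kappa t_i$. The walls fall into three classes.

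- A wall with $r_e(z)\le t_{i-1}$ contributes at most $\kappa\mu_e$.
- A wall with $r_e(z)\ge t_i$ contributes at most $2\kappa\mu_e$.
- The other walls have total weight at most $i\kappa-(i-1)\kappa=\kappa$.

Thus $\sigma_z(\kappa^2\rho)\ge4\kappa-3\kappa=\kappa$, which again gives (12). Since $f$ is 1-Lipschitz,
$$\|y-z\|\ge f(z)-f(y)\ge(\kappa^3-\kappa^{11})\rho\ge\kappa^4\rho .$$
This proves (11).

*Step 5: progress.* Suppose $z$ is a $c$-center. Since $Q_c(y)=r_e(y)$ for some wall $e$, we have $t_0\le Q_c(y)+\|y-z\|$. By (11) and (7),
$$\kappa^4\rho\le Q_c(y)+2\|y-z\|\le(1+2\kappa^{-2})Q_c(y)\le\kappa^{-3}Q_c(y).$$
Hence $Q_c(y)\ge\kappa^7\rho=R'/\kappa^4$. Every active wall with $r_e(y)\ge Q_c(y)$ therefore leaves $T$. These walls have total leverage at least $c$. ∎

### B.3 Proof of Lemma 3.5

By Cauchy–Schwarz, $\sum_{e\in T}\mu_e|\langle g_e,\xi\rangle|\le(\xi^\top M\xi)^{1/2}\le\kappa$. Inactive walls have $r_e(\theta)\ge R/\kappa^4$. For $\|h\|\le12R/\kappa^2$, (9) therefore gives
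$$|\langle\nabla f(\theta+h)-\nabla f(\theta),\xi\rangle|\le\kappa+24\kappa^2\le2\kappa.\tag{13}$$

Apply (6) at $\theta\pm(R/\kappa)\xi$. For each sign, the mean value theorem gives a point within $R/\kappa$ of $\theta$ at which $\pm\langle\nabla f,\xi\rangle\ge-\gamma-\kappa$. With (13), this yields $|\langle\nabla f(\theta),\xi\rangle|\le\gamma+3\kappa$. A second use of (13) finishes the proof. ∎

## Appendix C: Proof of Lemma 3.3

Work in orthonormal coordinates on $L$. Put $r=\dim L$, and factor $M=CC^\top$. Only active walls are considered.

### C.1 The Deterministic Center

We pack the walls into many small, well-conditioned groups, and take a median of their least-squares solutions.

*Budgets.* Let $\nu_e=\|C^{-1}\bar g_e\|$, and let $\hat g_e=C^{-1}\bar g_e/\nu_e$ when $\nu_e>0$. Then $\lambda_e=\mu_e\nu_e^2$ and $\sum_e\lambda_e\hat g_e\hat g_e^\top=I$.

Give wall $e$ the budget $\tilde\lambda_e=\lambda_e$ if $\nu_e\ge\frac12$, and budget zero otherwise. This discards total leverage at most $\frac14$. The construction below spends at most another $\frac14$. So the matrix $K=\sum_e\tilde\lambda_e\hat g_e\hat g_e^\top$ always satisfies $I/2\preceq K\preceq I$. By averaging, for every $P\succeq0$ some wall with positive budget has
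$$\hat g_e^\top P\hat g_e\ge\frac{\operatorname{tr}(PK)}{\operatorname{tr}K}\ge\frac{\operatorname{tr}P}{2r}.\tag{14}$$

*One group.* Put $a=1/(48r^2)$ and start with $A=aI$. Repeat $2r$ times: choose a wall with positive budget that satisfies (14) for $P=A^{-1}$, and add $\hat g_e\hat g_e^\top$ to $A$. The resulting multiset $G$ satisfies
$$\sum_{e\in G}\hat g_e\hat g_e^\top\succeq aI.\tag{15}$$
Suppose not. Then $\lambda_{\min}(A)<2a$ throughout, so each addition multiplies $\det A$ by $1+\hat g_e^\top A^{-1}\hat g_e>1/(4ra)=12r$. The final determinant exceeds $a^r(12r)^{2r}=3^r$. But the final trace is $r(2+a)$, so the determinant is at most $(2+a)^r$, a contradiction.

*Packing groups.* Give $G$ a weight equal to the smallest budget among its members, and subtract this weight once from the budget of each distinct member. Repeat until the total weight is $1/(8r)$, truncating the last weight if needed.

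The total budget spent is at most $2r/(8r)=\frac14$, as promised. Each group but the last exhausts a budget, so there are at most $N+1$ groups. The groups containing a given wall $e$ have total weight at most $\lambda_e$.

*The center.* Let $z_G$ minimize $\sum_{e\in G}(\varphi_e/\nu_e)^2$ on $\theta+L$. Let $z$ be a coordinatewise weighted median of the points $z_G$.

Fix $x\in\theta+L$, and write $Q=Q_c(x)$ with $c=1/(16d)$. The groups that contain a wall with $r_e(x)>Q$ have total weight less than $c$, and hence less than half of the total. For any other group,
$$a\kappa^2\|x-z_G\|^2\le\sum_{e\in G}\langle\hat g_e,C^\top(x-z_G)\rangle^2=\sum_{e\in G}\frac{(\varphi_e(x)-\varphi_e(z_G))^2}{\nu_e^2}\le\sum_{e\in G}\frac{\varphi_e(x)^2}{\nu_e^2}\le8rQ^2 .$$
The first inequality uses (15) and $M\succ\kappa^2I$. The second is Pythagoras' theorem for least squares.

Thus $\|x-z_G\|\le20r^{3/2}Q/\kappa$ for more than half of the weight. Each coordinate of $x-z$ obeys the same bound, so
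$$\|x-z\|\le20r^2Q/\kappa\le Q/\kappa^2 .$$
The point $z$ does not depend on $x$, so (7) holds.

*Cost.* Store the partial sums of $K$ in a balanced binary tree over the walls. To find a wall satisfying (14), descend from the root. At each node, choose a child whose partial sum $K'$ has positive trace and whose ratio $\operatorname{tr}(PK')/\operatorname{tr}K'$ is at least that of its parent.

A search or a budget update costs $O(r^2\log N)$, and $A^{-1}$ is maintained by rank-one updates. Each group, including its least-squares solve, costs $O(r^3\log N)$. The total is $O(Nd^3\log N)$.

### C.2 The Random Center

For an $r$-subset $B\subseteq T$, let $G_B$ be the matrix with rows $\bar g_e^\top$, $e\in B$. Sample $B$ with probability
$$\det(G_B)^2\prod_{e\in B}\mu_e\Big/\det M .$$
To do so, pick one of the vectors $\sqrt{\mu_e}\,C^{-1}\bar g_e$ with probability proportional to its squared norm, project all the vectors orthogonally to it, and repeat until $r$ have been picked (Hough et al., 2006). The successive normalizing sums are $r,r-1,\dots,1$, which gives the stated law. The cost is $O(Nd^2)$. Let $z\in\theta+L$ solve $\varphi_e(z)=0$ for all $e\in B$.

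By Cauchy–Binet,
$$\Pr[e\in B]=1-\det(M-\mu_e\bar g_e\bar g_e^\top)/\det M=\lambda_e .$$
The column of $G_B^{-1}$ indexed by $e$ has squared norm $\det(G_{B\setminus e}G_{B\setminus e}^\top)/\det(G_B)^2$. Using $\sum_e\mu_e\le1$ and Cauchy–Binet again,
$$\mathbb E\|G_B^{-1}\|_F^2\le\frac1{\det M}\sum_{|B'|=r-1}\det(G_{B'}G_{B'}^\top)\prod_{e\in B'}\mu_e=\operatorname{tr}M^{-1}\le\frac r{\kappa^2}.$$

Write $Q=Q_{1/4}$. Since $Q\ge\min_e\ell_e>0$, we can fix, before sampling, a point $x^\circ\in\theta+L$ with $Q(x^\circ)\le2\inf_{\theta+L}Q$. Each of the following events fails with probability at most $\frac14$:

- every $e\in B$ has $r_e(x^\circ)\le Q(x^\circ)$;
- $\|G_B^{-1}\|_F\le2\sqrt r/\kappa$.

When both hold, $\|x^\circ-z\|\le2rQ(x^\circ)/\kappa$.

Now take any $x\in\theta+L$. Consider the walls with both $r_e(x)\le Q(x)$ and $r_e(x^\circ)\le Q(x^\circ)$. They omit total leverage less than $\frac12$, so their contribution to $M$ dominates $M/2$. Each of them satisfies
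$$|\langle g_e,x-x^\circ\rangle|\le Q(x)+Q(x^\circ)\le3Q(x).$$
Hence $\frac12\kappa^2\|x-x^\circ\|^2\le9Q(x)^2$, and
$$\|x-z\|\le(3\sqrt2+4r)\,Q(x)/\kappa\le Q(x)/\kappa^2 .$$
So $z$ is a $\frac14$-center with probability at least $\frac12$. ∎
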